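# Sharp Minimax Bounds for Online Convex Optimization with Ramp Constraints on an Unbounded Action Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online convex optimization on $\mathbb R^N$ with ramp constraints, uniformly bounded gradients, a known horizon $T$ and a lookahead window $W$. Let $\kappa$ be the gradient bound times half the total ramp range. For $W=1$ and even $T$, the minimax competitive difference over all online algorithms is exactly $\kappa T^2/4$, and a proximal step with a linear warm-up attains it. For $W=o(T)$ this algorithm remains asymptotically optimal, whereas Averaging Fixed Horizon Control (AFHC) is asymptotically worse by a factor of exactly two. We also determine the value of lookahead. For large $T$, $2\le W\le T-1$, and $N\ge2$ coordinates with equal ramp ranges, the minimax value is**

$$\kappa\Big[\tfrac14(T-W+1)^2+\Theta\big(\min\{W-1,\,T-W\}^{3/2}\sqrt T\big)\Big].$$

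## I. Introduction

In online convex optimization with ramp constraints, a decision maker chooses actions $\mathbf x_1,\dots,\mathbf x_T$ and pays a convex cost $c_t(\mathbf x_t)$ in each round. It sees $W$ cost functions at a time, and each coordinate of its action can change by only a limited amount per round. Badiei, Li and Wierman [1] introduced this model, motivated by the dispatch of slow generators. They measured performance by the competitive difference, the worst-case excess over the cost of the best feasible trajectory.

The lower bounds in [1] concern the action space $\mathbb R^N$. There, for $W=o(T)$, the upper bound for AFHC in [1] is $(1+o(1))\kappa T^2$. The general lower bound in [1] has quadratic term $\kappa T^2/(4(M+W))$, and it covers only "forward looking" algorithms that retain $M$ past costs. That paper closes with two questions. Can a forward looking algorithm improve on AFHC by a factor of up to four? Can an algorithm outside that class do better, perhaps by using historical costs?

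**Contributions of this paper:** We answer both questions on $\mathbb R^N$, under a uniform gradient bound and for $M+W=o(T)$. AFHC has competitive difference $(\frac12+o(1))\kappa T^2$, and no forward looking algorithm has a smaller constant. The optimum over all algorithms that know $T$ is $(\frac14+o(1))\kappa T^2$. Attaining it requires neither past nor future cost functions.

We then bound the minimax value for general $W$. A simple adversary suggests that each extra step of lookahead is worth one round of the horizon. We show that this is correct to first order when $W=o(T)$, and we find the order of the correction (Corollary 1). In particular, if only the last cost function is hidden at the start, the value is $\Theta(\kappa)$ in one dimension but $\Theta(\kappa\sqrt T)$ in two dimensions with equal ramp ranges.

**Related literature:** AFHC comes from [2], and the closest work to ours is [1]. Shi et al. [3] compute optimized competitive ratios of affine policies for linear costs with switching costs and ramp constraints. Li, Qu and Li [4] give exponential upper and lower bounds in $W$ for strongly convex costs with quadratic switching costs. Sharp minimax bounds against a *fixed* comparator are known for unconstrained linear games [5] and for learners with a limited number of switches [6]. None of these determines the value studied here.

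Several of our tools are borrowed. The proximal update is the implicit form [7] of online gradient descent [8]. Random-sign adversaries and minimax duality are standard. The use of a vanishingly small slope to mislead AFHC comes from the proof of Theorem 3 in [1].

## II. Problem Formulation

The action space is $\mathbb R^N$ and $\mathbf x_0$ is given. The costs are convex and differentiable, with $\|\nabla c_t\|_\infty\le Z$ everywhere. A trajectory is feasible if
$$-\underline X^i\le x_t^i-x_{t-1}^i\le\bar X^i\qquad\text{for all }i,t.$$
The algorithm chooses $\mathbf x_t$ after seeing the costs up to $c_{t+W-1}$, where $1\le W\le T$. It knows $T$, except in Section III-C. This is the model of [1] with $\mathscr X=\mathbb R^N$ and $Z_t\equiv Z$. We write
$$a_i=\tfrac12(\bar X^i+\underline X^i)>0,\qquad \kappa=Z\sum_i a_i,$$
$$w=W-1,\qquad h=T-W,\qquad H=T-W+1.$$
Thus $w$ future costs are visible in each round, and $h$ costs are hidden in the first round.

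### A. Performance measures

Let $C_{\rm offline}$ be the least cost of a feasible trajectory, and let $R=\sum_tc_t(\mathbf x_t)-C_{\rm offline}$.

**Definition 1.** *The competitive difference of an algorithm is the supremum of $\mathbb E R$ over cost sequences. Its infimum over all online algorithms, including randomized ones, is $V(T,W)$.*

Playing the mean action of a randomized algorithm is feasible and, by convexity, costs no more. We therefore consider only deterministic algorithms.

### B. Normalization

Subtract $\mathbf x_0+t(\bar{\mathbf X}-\underline{\mathbf X})/2$ from $\mathbf x_t$, translate the costs accordingly, and divide them by $Z$. We may then assume in all algorithms and proofs that $Z=1$, $\mathbf x_0=0$ and
$$x_t^i-x_{t-1}^i=a_iu_t^i,\qquad u_t^i\in[-1,1].$$

## III. An Online Algorithm

### A. Defining Warm-up Proximal Control (WPC)

Let $m=\lceil T/2\rceil$ and $\eta_t=\min\{t/m,1\}$. WPC plays
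$$\mathbf x_t=\arg\min_{\mathbf x\in\mathbb R^N}\Big\{c_t(\mathbf x)+\sum_i\frac{(x^i-x^i_{t-1})^2}{2a_i\eta_t}\Big\}.\tag{1}$$
The first-order condition is $\mathbf u_t=-\eta_t\nabla c_t(\mathbf x_t)$, so the ramp constraints hold automatically.

### B. Analyzing Warm-up Proximal Control

**Theorem 1.** *WPC has competitive difference at most $\kappa T^2/4$ for even $T$ and at most $\kappa(T^2+1)/4$ for odd $T$. Conversely, for every $W$,*
$$V(T,W)\ge\kappa\lfloor H^2/4\rfloor.$$

Hence $V(T,1)=\kappa T^2/4$ for every even $T$, in every dimension and for all ramp limits. Moreover, $V(T,W)=(\frac14+o(1))\kappa T^2$ whenever $W=o(T)$.

### C. Beyond a known horizon

Knowledge of $T$ is necessary for the constant $1/4$, but much of the guarantee survives without it.

**Theorem 2.** *With $\eta_t\equiv1$, rule (1) has competitive difference at most $\kappa T^2/3$ for every $T\ge2$. For fixed $W$, the competitive difference $\beta_T$ of any algorithm that is not told $T$ satisfies $\limsup_T\beta_T/(\kappa T^2)\ge19/74>1/4$.*

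## IV. General Bounds

### A. Forward looking algorithms

A Fixed Horizon Control (FHC) algorithm divides time into blocks of at most $W$ rounds. It minimizes the cost of each block, starting from its own last action. AFHC averages the $W$ FHC trajectories obtained by shifting the blocks.

A forward looking algorithm in the sense of [1] must follow any ramp decision on which all planning problems built from its visible costs agree. We use only the following consequence, which AFHC also satisfies.

**(U)** If all costs revealed so far equal one linear function with strictly negative coefficients, then every coordinate ramps up at the maximum rate.

**Theorem 3.** *For every $W$, AFHC has competitive difference at most $2\kappa\lfloor T^2/4\rfloor$. Every algorithm satisfying (U) has competitive difference at least $2\kappa\lfloor H^2/4\rfloor$.*

We make two remarks. First, the lower bound allows unlimited memory. For $W=o(T)$, it is therefore (U) that costs the factor of two. For large $T$, WPC with no future information has a smaller competitive difference than AFHC with any $W\le0.29T$.

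Second, [1] sets $c_t\equiv0$ for $t<1$. If these count among the $M$ retained costs, then (U) is guaranteed only for $t>M$. For $M\le H$, the same proof then gives the lower bound with $H-M$ in place of $H$. The constant is unchanged when $M+W=o(T)$.

### B. The value of lookahead

Let $2\le W\le T-1$ and $\nu=\min\{w,h\}$.

*1) Upper bounds on the competitive difference:* We use different algorithms for short and long windows.

**Theorem 4.** *For all $N$ and all ramp limits:*

*(a) $V(T,W)\le\kappa\big(H^2/4+30\,w^{3/2}\sqrt T\big)$.*

*(b) $V(T,W)\le4\kappa h^{3/2}\sqrt T$. If $N=1$, then $V(T,W)\le4\kappa h^2$.*

*2) Lower bounds on the competitive difference:* Two constructions show that the exponent $3/2$ is correct in both regimes.

**Theorem 5.** *There are absolute constants $c,H_0>0$ such that:*

*(a) If $H\ge H_0$, then $V(T,W)\ge\kappa\big(H^2/4+c\,\nu^{3/2}\sqrt H\big)$, even for linear costs.*

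*(b) If $N\ge2$, all $a_i$ are equal and $H\le T/100$, then $V(T,W)\ge\kappa\big(H^2/4+c\,H^{3/2}\sqrt T\big)$.*

**Corollary 1.** *Let $T\ge100H_0$. Suppose that $W\le0.99T$, or that $N\ge2$ and all $a_i$ are equal. Then, with absolute implied constants,*
$$V(T,W)/\kappa-H^2/4=\Theta\big(\nu^{3/2}\sqrt T\big).$$
*For $N=1$ and any $H\ge H_0$, the left side is $\Theta(\nu^{3/2}\sqrt H)$.*

The upper bounds follow from Theorem 4, noting for $N=1$ that $w\le h$ implies $T\le2H$. The lower bounds follow from Theorem 5(a) if $H>T/100$ or $N=1$, and from Theorem 5(b) otherwise.

## V. An Example: Amplifying a Hidden Cost

The construction behind Theorem 5(b) uses known costs to amplify a small hidden one. Take two coordinates $(x,y)$ with $a_1=a_2=1$. Suppose $2\le H\le T/100$, and put
$$k=\lceil H/2\rceil,\quad n=\lfloor H/2\rfloor,\quad L=\lfloor\sqrt{nT/6}\rfloor,\quad t_0=\lceil T/2\rceil.$$
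Let $\phi$ be the Huber function, with $\phi'(r)=\max\{-1,\min\{r,1\}\}$. For a sign $\varepsilon$, define
$$c_t(x,y)=\begin{cases}-x,&k<t\le k+2L,\\ \phi\big(x+t-k-L-\tfrac nLy\big),&t_0<t\le t_0+L,\\ x,&t_0+L<t\le t_0+3L,\\ \varepsilon y,&T-n<t\le T,\\ 0,&\text{otherwise.}\end{cases}\tag{2}$$

The hidden costs have total slope $n$ and move the optimal $y$ a distance of order $T$. The coupling acts as a lever, converting this into a slope $L\asymp\sqrt{nT}$ on $x$. The first $k$ moves of $x$ must be made before the sign of that slope is known.

## VI. Conclusion

On $\mathbb R^N$, with a uniform gradient bound and $M+W=o(T)$, AFHC is asymptotically optimal among forward looking algorithms. Unrestricted algorithms that know $T$ improve on it by a factor of exactly two.

Several questions remain. When $W/T$ tends to a constant in $(0,1)$, our bounds do not identify the leading constant of $V$. The optimal constant for an unknown horizon lies between $19/74$ and $1/3$. We have also not treated binding capacity limits or time-varying gradient bounds.

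## VII. Appendix

### A. Two lemmas

For vectors $\mathbf g_1,\dots,\mathbf g_T$, write $\mathbf G_t=\sum_{s\ge t}\mathbf g_s$, with $\mathbf G_{T+1}=0$. Exchanging sums gives
$$\sum_t\mathbf g_t\cdot\mathbf x_t=\sum_ia_i\sum_tu_t^iG_t^i.\tag{3}$$
Define
$$\Gamma(\mathbf u,\mathbf g)=\sum_ia_i\sum_t\big(|G_t^i|+u_t^iG_t^i\big).$$
Every summand is nonnegative. We call the inner sum the *gap* of coordinate $i$, and drop the index $i$ when working in one coordinate.

**Lemma 1.** *Let $\mathbf x$ be feasible, with ramps $\mathbf u$.*

*(i) If $\mathbf g_t=\nabla c_t(\mathbf x_t)$, then $R\le\Gamma(\mathbf u,\mathbf g)$, with equality for linear costs.*

*(ii) If a feasible $\mathbf x^\star$ has ramps $\mathbf u^\star$ and gradients $\mathbf g^\star$ with $\Gamma(\mathbf u^\star,\mathbf g^\star)=0$, then $\mathbf x$ has $R\ge\Gamma(\mathbf u,\mathbf g^\star)$.*

*Proof.* By (3), $\Gamma(\mathbf u,\mathbf g)$ is the maximum of $\sum_t\mathbf g_t\cdot(\mathbf x_t-\mathbf y_t)$ over feasible $\mathbf y$. Convexity gives (i). For (ii), convexity gives $R\ge\sum_t\mathbf g_t^\star\cdot(\mathbf x_t-\mathbf x_t^\star)=\Gamma(\mathbf u,\mathbf g^\star)-\Gamma(\mathbf u^\star,\mathbf g^\star)$. ∎

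**Lemma 2.** *Let $g_t\in[-1,1]$ and $n=T-m$. With the step sizes of WPC,*
$$\sum_t\big(|G_t|-\eta_tg_tG_t\big)\le\frac{m^2+n^2}2-\sum_{t=m+2}^T\big(T-t+1-|G_t|\big).\tag{4}$$
*Every term of the last sum is nonnegative.*

*Proof.* We have $2g_tG_t=G_t^2-G_{t+1}^2+g_t^2$. Summing by parts and dropping the terms $-\eta_tg_t^2/2$ for $t\le m$, the left side of (4) is at most
$$\sum_{t\le m}\Big(|G_t|-\frac{G_t^2}{2m}\Big)+\Big(|G_{m+1}|-\sum_{t>m}\frac{g_t^2}2\Big)+\sum_{t\ge m+2}|G_t|.$$
Each term of the first sum is at most $m/2$. The middle expression is at most $\sum_{t>m}(|g_t|-g_t^2/2)\le n/2$. Finally, $|G_t|\le T-t+1$ and $\sum_{t=m+2}^T(T-t+1)=n(n-1)/2$. ∎

### B. Proof of Theorem 1

WPC has $u_t=-\eta_tg_t$. Lemmas 1 and 2 give $R\le\kappa(m^2+(T-m)^2)/2$, which is the upper bound.

For the lower bound, let $k=\lceil H/2\rceil$ and $n=\lfloor H/2\rfloor$. Set $c_t=0$ for $t\le T-n$ and $c_t(\mathbf x)=\varepsilon\sum_ix^i$ afterwards, where $\varepsilon$ is a uniform random sign. Since $k+w=T-n$, the first $k$ actions do not depend on $\varepsilon$. In those rounds $G_t^i=\varepsilon n$, so $\mathbb ER\ge\kappa kn=\kappa\lfloor H^2/4\rfloor$. ∎

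### C. Proof of Theorem 2

With $\eta_t\equiv1$, the gap equals $\sum_t|G_t|-G_1^2/2-\sum_tg_t^2/2$. Let $j\ge1$ be the integer nearest to $T/3$. For $t\le j$ use $|G_t|\le|G_1|+t-1$. As in Lemma 2, $\sum_{t>j}(|G_t|-g_t^2/2)\le(T-j)^2/2$. Since $j|G_1|-G_1^2/2\le j^2/2$, the gap is at most
$$j^2-\frac j2+\frac{(T-j)^2}2=\frac{T^2}3+\frac32\Big(j-\frac T3\Big)^2-\frac j2\le\frac{T^2}3.$$

For the lower bound, use $c_t(\mathbf x)=g_t\sum_ix^i$ and a uniform sign $\varepsilon$. The slope is $0$ for $3n$ rounds and then $\varepsilon$ for $3n$ rounds. With probability $0.9$, the sequence ends with $n$ more slopes $\varepsilon$. Otherwise it ends with $9n$ slopes $-\varepsilon$. Thus $\mathbb ET^2=66.6n^2$.

Conditionally on the visible costs, round $t$ contributes at least $2\min\{\mathbb E(G_t)_+,\mathbb E(G_t)_-\}$ to each expected gap. For $t\le3n-w$ this is $4.2n$. For $t=3n+j+1\le6n-w$ with $j\ge0$, it is
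$$2\min\{0.9(4n-j),\,0.1(6n+j)\}=0.2(6n+j).$$
Hence $\mathbb ER\ge\kappa(17.1n^2-O(Wn))$. Letting $n\to\infty$ gives the ratio $17.1/66.6=19/74$. ∎

### D. Proof of Theorem 3

By convexity, it suffices to prove the upper bound for each FHC trajectory. Take the gradients along it and fix a coordinate. If $t$ lies in a block ending at $e$, optimality within that block gives $u_t=-\operatorname{sign}(G_t-G_{e+1})$ whenever this difference is nonzero.

Call $t\le T$ a *record* if $|G_t|>|G_s|$ for all $s\in(t,T+1]$, and let $\rho$ be the number of records. At a record, $G_t-G_{e+1}$ is nonzero and has the sign of $G_t$, so the round contributes nothing to the gap.

Going backwards in time, the running maximum of $|G_t|$ increases only at records, and by at most one each time. Thus $\max_t|G_t|\le\rho$, and the gap is at most $2\rho(T-\rho)\le2\lfloor T^2/4\rfloor$. Lemma 1(i) completes the upper bound.

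For the lower bound, take $k,n$ as in the lower bound of Theorem 1. Use the cost $-\beta\sum_ix^i$ for $t\le T-n$ and $\sum_ix^i$ afterwards. For $t\le k$, (U) forces $u_t^i=1$, while $G_t^i\ge n-\beta T$. So $R\ge2\kappa k(n-\beta T)$. Let $\beta\downarrow0$. ∎

### E. Proof of Theorem 4(a)

If $w>T/400$, Theorem 1 suffices, because $(T^2+1)/4\le H^2/4+wT/2$ and $wT/2\le10w^{3/2}\sqrt T$.

Now assume $w\le T/400$. Let $m=\lceil T/2\rceil$, $n=T-m$ and $D=\lceil\sqrt{wT}\rceil$. Then
$$w\le D\le1.05\sqrt{wT},\qquad4D\le n,\qquad D^2\ge\max\{wm,2wn\}.$$

*The algorithm.* We modify WPC near the middle of the horizon, in the rounds $J=(m-2D,\,m+2D+w]$. For $s\in J$ define $\mathbf g_s=\nabla c_s(\mathbf x_{s-W})$, which is available in round $s-w$. For $s\notin J$ define $\mathbf g_s=\nabla c_s(\mathbf x_s)$.

In each coordinate, put $K_t=\sum_{s=t+1}^{t+w}g_s$ for $|t-m|\le2D$. This sum is known in round $t$. Let $\theta=1-D/m$ and $\theta_t=\theta(t-m+2D)/D$, and define
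$$z_t=\begin{cases}0,&t\le m-2D,\\ \theta_tK_t,&m-2D\le t\le m-D,\\ \dfrac\theta D\displaystyle\sum_{\tau=m+D+1}^{m+2D}K_{\min\{t,\tau\}},&t\ge m-D.\end{cases}$$
Play $u_t=-\eta_tg_t-(z_t-z_{t-1})$. Inside $J$ this is explicit. Outside $J$ we have $z_t=z_{t-1}$, and (1) implements it.

*Feasibility.* Note that $K_t-K_{t-1}=g_{t+w}-g_t$. For $m-2D<t\le m-D$,
$$-u_t=(\eta_t-\theta_{t-1})g_t+\theta_{t-1}g_{t+w}+\theta K_t/D.$$
On $[m-2D,m-D]$ both $\theta_t$ and $\eta_t$ are affine, and $\theta_t\le\eta_t$ at the endpoints. So $0\le\theta_{t-1}\le\eta_t$, and
$$|u_t|\le\eta_t+w/D\le1-D/m+w/D\le1.$$
For $m-D<t\le m+2D$, we have $-u_t=(\eta_t-\lambda_t)g_t+\lambda_tg_{t+w}$ for some $0\le\lambda_t\le\theta\le\eta_t$, so $|u_t|\le1$. In all other rounds $u_t=-\eta_tg_t$.

*The gap.* The gap is the left side of (4) minus $\sum_tg_tz_t$. Let $B=G_{m+2D+1}$, and let $\bar K$ be the mean of $K_\tau$ over $m+D<\tau\le m+2D$. We have $|z_t|\le w$ always, $z_t=\theta\bar K$ for $t>m+2D$, and $(1-\theta)|\bar KB|\le Dw$. Therefore
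$$-\sum_tg_tz_t\le5Dw-\bar KB.\tag{5}$$
The right sides of (4) and (5) are unchanged under $g\mapsto-g$, so we may assume $B\ge0$.

Put $n'=n-2D$ and $F=\sum_{s>m+D}(1-g_s)$. Each index occurs in at most $w$ of the sums $K_\tau$, so $\bar K\ge w-wF/D$. Also $n'-F\le B\le n'$. Hence
$$\bar KB\ge wn'-wF-\frac{wFn'}D\ge wn'-\frac{wFn}D\ge wn'-\frac{DF}2.\tag{6}$$

The last sum in (4) pays for the term $DF/2$. Indeed, $F\le2D+n'-B\le n$. For each of the $D$ rounds $t\in[m+2,m+D+1]$,
$$T-t+1-G_t=\sum_{s\ge t}(1-g_s)\ge F,$$
$$T-t+1+G_t=\sum_{s\ge t}(1+g_s)\ge n'+B\ge\frac n2\ge\frac F2.$$
So that sum is at least $DF/2$. Combining (4)–(6), the gap is at most
$$\frac{T^2+1}4-wn+7Dw\le\frac{H^2}4+8Dw.$$

*Linearization.* For $s\in J$ and any $\mathbf y$, convexity at $\mathbf x_{s-W}$ and the gradient bound give
$$c_s(\mathbf x_s)-c_s(\mathbf y)\le\mathbf g_s\cdot(\mathbf x_s-\mathbf y)+2\|\mathbf x_s-\mathbf x_{s-W}\|_1.$$
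The last term is at most $2\kappa W\le4\kappa w$, and $|J|\le5D$. As in Lemma 1(i),
$$R\le\Gamma+20\kappa Dw\le\kappa(H^2/4+28Dw).$$
Finally, $28Dw\le30w^{3/2}\sqrt T$. ∎

### F. Proof of Theorem 4(b)

After seeing $c_1,\dots,c_W$, the algorithm commits to its first $h$ ramps. In round $h+1$ all costs are visible, and it continues optimally. Call a choice of $c_{W+1},\dots,c_T$ a *scenario*.

In each scenario, $R$ is a continuous convex function of the committed ramps, which range over a cube. We must find one commitment that meets the bound in every scenario. By compactness, it suffices to treat each finite set of scenarios. For a continuous convex–linear function on a product of compact convex sets, the minimum and maximum can be exchanged [9]. It therefore suffices to meet the bound in expectation for each finitely supported distribution of scenarios.

Fix such a distribution. Minimize the expected cost over common ramps for $t\le h$ and scenario-dependent ramps for $t>h$. Let $\mathbf g_t$ be the gradients along the resulting trajectories. The first-order conditions are
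$$u_t^i\,\mathbb EG_t^i=-|\mathbb EG_t^i|\quad(t\le h),\qquad u_t^iG_t^i=-|G_t^i|\quad(t>h).\tag{7}$$
Let $p_i=\mathbb E(G^i_{h+1})_+$ and $q_i=\mathbb E(G^i_{h+1})_-$. We have $\mathbb E|G|-|\mathbb EG|=2\min\{\mathbb EG_+,\mathbb EG_-\}$, and $|G_t^i-G_{h+1}^i|\le h$ for $t\le h$. Lemma 1(i) therefore gives
$$\mathbb ER\le2h\sum_ia_i\big(\min\{p_i,q_i\}+h\big).\tag{8}$$

Draw a second scenario independently and mark its quantities with tildes. By (3),
$$\sum_ia_i\sum_{t>h}(G_t^i-\tilde G_t^i)(\tilde u_t^i-u_t^i)=\sum_t(\mathbf g_t-\tilde{\mathbf g}_t)\cdot(\tilde{\mathbf x}_t-\mathbf x_t)\le4hT\kappa.\tag{9}$$
For the inequality, the terms with $t\le W$ are nonpositive because the gradient of the common cost $c_t$ is monotone. Each of the other $h$ terms is at most $4T\kappa$.

By (7), every term on the left of (9) is nonnegative. Suppose $G_{h+1}^i$ and $\tilde G_{h+1}^i$ have opposite signs and magnitudes $A,\tilde A>0$. The signs remain opposite for at least $r=\lceil\min\{A,\tilde A\}\rceil$ rounds. The inner sum for coordinate $i$ is then at least
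$$2\sum_{j=0}^{r-1}(A+\tilde A-2j)=2r(A+\tilde A-r+1)\ge2A\tilde A.$$
Taking expectations in (9) yields $\sum_ia_ip_iq_i\le hT\kappa$. By Cauchy–Schwarz, $\sum_ia_i\min\{p_i,q_i\}\le\kappa\sqrt{hT}$. Now (8) gives $\mathbb ER\le4\kappa h^{3/2}\sqrt T$.

For $N=1$, put $\Delta_t=G_t-\tilde G_t$ and suppose $\Delta_{h+1}>2h$. Then $W>h$, since $\Delta_{h+1}\le2W$. Starting from $x_h=\tilde x_h$, induction over $t=h+1,\dots,W$ gives
$$\Delta_t>0\ \Rightarrow\ u_t\le\tilde u_t\ \Rightarrow\ x_t\le\tilde x_t\ \Rightarrow\ g_t\le\tilde g_t\ \Rightarrow\ \Delta_{t+1}\ge\Delta_t.$$
This contradicts $\Delta_{W+1}\le2h$. So $G_{h+1}$ takes values in an interval of length $2h$, and $\min\{p_1,q_1\}\le h$. Then (8) gives $\mathbb ER\le4\kappa h^2$. ∎

### G. Proof of Theorem 5(a)

We show that a nearly optimal algorithm must track the sum of the visible slopes near round $H/2$. We then choose oscillating slopes that make this tracking costly.

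Use costs $c_t(\mathbf x)=g_t\sum_ix^i$. Replacing $\mathbf u_t$ by $\sum_ia_iu_t^i/\kappa$ reduces the problem to $N=1$ and $\kappa=1$.

*Parameters.* Put $\alpha=1/200$ and $H_0=3\alpha^{-4}$. Among the frequencies
$$\frac{7\pi/6+2\pi j}{w+1/2},\qquad j=0,1,\dots,$$
let $\omega$ be the first with $\ell:=1/\omega\le\alpha^4H$. Consecutive frequencies have ratio less than three. Treating $j=0$ and $j\ge1$ separately gives
$$\ell\ge\min\{w/4,\alpha^4H/3\},\qquad\omega\le7\pi/9,\qquad\sin\big(\omega(w+\tfrac12)\big)=-\tfrac12.$$
Let $D=\lfloor\alpha\sqrt{\ell H}\rfloor$. Then $\ell>0.4$ and
$$100\ell\le\tfrac\alpha2\sqrt{\ell H}\le D\le H/8.$$
Since $D\ell\ge\frac\alpha2\ell^{3/2}\sqrt H$, it suffices to rule out an algorithm with competitive difference at most $H^2/4+\delta$, where $\delta=D\ell/100$. Suppose that one exists.

*The sequences.* Let $k_1=\lfloor H/2\rfloor$, $k_0=k_1-D$ and $I=(k_0,k_1]$. Define $S_t=0$ for $t\le k_0$ and $S_t=\ell\sin(\omega(t-k_0))$ afterwards. Put $g_t=S_t-S_{t-1}\in[-1,1]$ and $P_t=S_{t+w}$. Let $x_t$ be the algorithm's actions on this sequence.

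For $k\in I$, replace the last $n=H-k$ slopes by a sign $\varepsilon$. This leaves $x_1,\dots,x_k$ unchanged and gives $G_t=\varepsilon n+P_k-S_{t-1}$ for $t\le k$. Hence
$$R\ge\sum_{t\le k}(\varepsilon+u_t)G_t=kn+\varepsilon\Big(nx_k+kP_k-\sum_{t\le k}S_{t-1}\Big)+Q_k,$$
where $Q_k=\sum_{t\le k}g_tx_t+x_k(P_k-S_k)$. Choosing the worse sign yields
$$\Big|nx_k+kP_k-\sum_{t\le k}S_{t-1}\Big|+Q_k\le\delta+(H/2-k)^2.\tag{10}$$

*Tracking is forced.* Let $\Xi=\max_{k\in I}|x_k+P_k|$. For $k\in I$,
$$n\ge H/2,\qquad|k-n|\le2D,\qquad\Big|\sum_{t\le k}S_{t-1}\Big|\le D\ell,\qquad|Q_k|\le2D(\ell+\Xi).$$
Write $nx_k+kP_k=n(x_k+P_k)+(k-n)P_k$ in (10). This gives
$$\tfrac H2\,\Xi\le\delta+D^2+5D\ell+2D\Xi\le2D^2+\tfrac H4\,\Xi.$$
Thus $\Xi\le8D^2/H\le8\alpha^2\ell$.

*Tracking is costly.* For $t=k_0+j\in I$,
$$g_tP_t=\ell^2\sin(\omega/2)\Big[\sin\big(\omega(2j+w-\tfrac12)\big)-\tfrac12\Big].$$
The sum over $j=1,\dots,D$ of the sine in brackets is at most $1/\sin\omega\le4\ell\le D/4$. Also $\sin(\omega/2)\ge\omega/\pi$. So $-\sum_{t\in I}g_tP_t\ge D\ell/(4\pi)$, and
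$$Q_{k_1}\ge\frac{D\ell}{4\pi}-D\Xi-2\ell(\ell+\Xi)\ge\frac{D\ell}{25}.$$
But (10) gives $Q_{k_1}\le D\ell/100+1/4$. This is a contradiction, because $D\ell\ge100\ell^2>16$. ∎

### H. Proof of Theorem 5(b)

Rescale actions and costs so that all $a_i=1$, and consider (2). Since $T\ge200n$ and $k\le2n$, we have $k\le L$ and $5n\le L\le T/34$. The time intervals in (2) are therefore disjoint. The costs are convex and differentiable, with gradients bounded by one.

*An optimal trajectory.* Let $y_t^\star=-\varepsilon t$. If $\varepsilon=1$, let $x_t^\star=-t$. If $\varepsilon=-1$, let $x^\star$ ramp up at full rate through round $k+L$ and down at full rate afterwards.

In the coupling rounds, the argument of $\phi$ along this trajectory is $\varepsilon(nt/L-k-L)$. Since $nt/L\ge nT/(2L)\ge3L$, we have $\phi'=\varepsilon$ there. The suffix sums of the gradients thus satisfy:

- $G_t^x=\varepsilon L$ for $t\le k$;
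- $G_t^x=\varepsilon L+t-k-1$ for $k<t\le k+2L$;
- $G_t^x\ge0$ for $t>k+2L$;
- $\varepsilon G_t^y\ge0$ for all $t$, because the coupling rounds contribute $-\varepsilon n$ in total and the final rounds contribute $\varepsilon n$.

Each coordinate ramps at full rate against the sign of its suffix sum whenever that sum is nonzero. Hence $\Gamma(\mathbf u^\star,\mathbf g^\star)=0$.

*The online cost.* By Lemma 1(ii), every feasible trajectory has
$$R\ge\sum_{t\le k}(L+\varepsilon Lu_t^x).$$
The first $k$ online actions do not depend on $\varepsilon$. For a uniform sign, $\mathbb ER\ge kL$.

For general $N$, add the costs (2) over $\lfloor N/2\rfloor\ge N/3$ disjoint pairs of coordinates. This gives $V/\kappa\ge kL/3$. Since $H^2/4\le\frac54kn\le kL/4$,
$$V/\kappa-H^2/4\ge kL/12\ge c\,H^{3/2}\sqrt T$$
for an absolute constant $c>0$. ∎
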